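# A Conditionally Optimal Trade-off between Accuracy and Parallel Time for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

Basis Pursuit with $m$ equations can be approximated within a factor $O(m^\kappa)$, $0\le\kappa\le 1/2$, with polynomial work and parallel depth $m^{(1-2\kappa)/3}$, up to logarithmic factors. We prove that this exponent is optimal for every $\kappa$, assuming that long computations on $n$ bits of memory admit no polynomial parallel speed-up with $2^{n^{1-\Omega(1)}}$ work. The proof rests on an unconditional gap-producing reduction that needs no "Big-M".

## 1 Introduction

Let $A\in\mathbb Q^{m\times N}$ have rank $m$ and let $b\in\mathbb Q^m$. Tillmann [1] proved that the Basis Pursuit problem

$$\operatorname{opt}(A,b):=\min\{\,\|x\|_1 : Ax=b\,\}\tag{BP}$$

is polynomially equivalent to linear programming. His reduction divides the LP value by one exponentially large constant and adds another, so (BP) must be solved to very high relative accuracy. He points out the numerical instability and asks whether better-behaved classes of programs avoid it.

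We study how much of the difficulty of linear programming remains when (BP) is solved only roughly. Polynomial time cannot distinguish the two tasks, but parallel time can: linear programming is P-complete [2], and so is approximating it [3]. We obtain the following, suppressing logarithmic factors.

- For every integer $\alpha\ge1$, (BP) can be approximated within $9\alpha$ in depth $1+(m/\alpha^2)^{1/3}$ (Proposition 2.4). So, unless P = NC, no NC reduction from linear programming to (BP) creates a gap larger than $9\sqrt m$.
- Evaluating a reversible circuit with $n$ wires and $T$ gates reduces to (BP) with any prescribed gap $g$, small integer data and about $n^2g^2T^3$ equations. The reduction is randomized, and its size is subexponential in $n$ when $g$ and $T$ are quasi-polynomial (Theorem 2.3).
- Under a sequentiality assumption stronger than P ≠ NC (Assumption 2.1), the two bounds match in the exponent (Theorem 2.2). In particular, with polynomial work, a constant factor requires depth $m^{1/3-o(1)}$, and polylogarithmic depth cannot achieve a factor $m^{1/2-\varepsilon}$.

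### 1.1 Related Work

The dual of (BP) is $\ell_\infty$-regression. Cube-root iteration bounds for it go back to the width reduction of Christiano et al. [4]. Ene and Vladu [5] gave a simple reweighted least-squares version. Jambulapati, Liu and Sidford [6] obtained $\tilde O(m^{1/3})$ linear solves for constant accuracy, using approximate John ellipsoids [7]. Proposition 2.4 adapts these methods to large factors. Our contribution is the matching lower bound.

The closest hardness result we know is due to Kalai, Raz and Regev [8]. They show that approximating linear programs over a fixed polyhedron is P-hard under polylogarithmic-space reductions. Their programs rely on nonnegativity constraints, whereas the dual polytope of (BP) is centrally symmetric. We borrow the idea of following a computation through random partial views from the no-signaling proofs [9] behind their result.

The scaling $T^3$ is familiar from the chain constructions of Nemirovski [10] and Carmon et al. [11]. Those bounds concern oracle models and do not apply to algorithms that can read $A$. The main new ingredient here is an inclusion–exclusion formula for tensor products of hash functions. It tracks one step of a computation with $O(q)$ columns and an error of order $(n/q)^t$, for any fixed $t$.

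### 1.2 Notation & Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. The columns of $A$ are $a_1,\dots,a_N$, and $L$ is the encoding length of $(A,b)$. The *work* and *depth* of an algorithm are the size and depth of a uniform Boolean circuit family. Randomized algorithms have bounded error. An *$\alpha$-approximation* is a number between $\operatorname{opt}(A,b)$ and $\alpha\operatorname{opt}(A,b)$. Exact rational linear algebra takes polynomial work and polylogarithmic depth [12]. For $b\ne0$, LP duality gives

$$1/\operatorname{opt}(A,b)=\lambda^*:=\min\{\,\|A^\top y\|_\infty : b^\top y=1\,\}.\tag{1}$$

The first lemma is the Johnson–Lindenstrauss estimate of [13], combined with polarization.

**Lemma 1.1** *Let $\Pi$ be a matrix with $m$ rows and independent uniform $\pm1$ entries. For fixed vectors $v,y$ and $0<\eta<1$,*

$$\Pr\Big[\,\big|\tfrac1m\langle\Pi v,\Pi y\rangle-\langle v,y\rangle\big|>\eta\|v\|_2\|y\|_2\Big]\le4e^{-m\eta^2/12}.$$

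The second is a crude substitute for the John ellipsoid.

**Lemma 1.2** *Let $m'=2m\lceil\log 2N\rceil$. With polynomial work and polylogarithmic depth, one can compute a probability vector $u$ such that $\|A^\top y\|_\infty^2\le m'\sum_i u_i(a_i^\top y)^2$ for all $y$.*

*Proof.* Start with $S_0=[N]$. For nonempty $S_k$, the leverage scores $\sigma_i=a_i^\top(\sum_{l\in S_k}a_la_l^\top)^+a_i$, $i\in S_k$, sum to at most $m$ and satisfy $(a_i^\top y)^2\le\sigma_i\sum_{l\in S_k}(a_l^\top y)^2$. Put $S_{k+1}=\{i\in S_k:\sigma_i>2m/|S_k|\}$. Then $|S_{k+1}|<|S_k|/2$, so at most $\log 2N$ of the sets are nonempty. Let $u$ be the average of the uniform distributions on these sets. Each $i$ lies in some $S_k\setminus S_{k+1}$, which gives the bound for $(a_i^\top y)^2$. □

For the third lemma, let $\mathbb F$ be a finite field, let $n=D^{2t}$, and identify $\mathbb F^n$ with $(\mathbb F^D)^{\otimes2t}$. A *pattern* $\pi$ is a partial map from $[2t]$ to $[q]$, regarded as a set of pairs $(j,r)$. Given matrices $M_{j,r}$ with $D$ columns, define

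$$H_\pi=X_1\otimes\dots\otimes X_{2t},\qquad X_j=\begin{cases}M_{j,\pi(j)}&\text{if }j\in\operatorname{dom}\pi,\\ \mathrm{Id}&\text{otherwise.}\end{cases}\tag{2}$$

If $\pi\subseteq\pi'$, then $H_{\pi'}z$ is a linear function of $H_\pi z$. We call $(j,r)$ *critical* for $\xi\in\mathbb F^n$ if some pattern $\pi\ni(j,r)$ satisfies

$$H_\pi\xi=0\quad\text{and}\quad H_{\pi\setminus\{(j,r)\}}\xi\ne0.\tag{3}$$

**Lemma 1.3** *Suppose that the last rows $p_{j,r}$ of the matrices $M_{j,r}$ are independent and uniform in $\mathbb F^D$, and that all other rows are fixed. Suppose also that $|\mathbb F|\ge B^2$, where $B=2t(q+1)^{2t}$. Then, with probability at least $1-1/|\mathbb F|$, every $\xi\in\mathbb F^n$ has at most $s:=4t(n+1)$ critical pairs.*

*Proof.* Let $K=2n+2$, so that $s=2tK$. Suppose $\xi$ has more than $s$ critical pairs. A pattern contains at most $2t$ pairs, so we can greedily choose pairs $(j_i,r_i)$ and patterns $\pi_i\ni(j_i,r_i)$, for $i\in[K]$, that satisfy (3) and

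$$(j_i,r_i)\notin\pi_1\cup\dots\cup\pi_{i-1}.$$

Fix $\xi$ and one of the at most $B^K$ sequences with the displayed property. Let $E_i$ be the event that (3) holds for its $i$-th member. Neither $E_1,\dots,E_{i-1}$ nor the tensor $H_{\pi_i\setminus\{(j_i,r_i)\}}\xi$ depends on $p_{j_i,r_i}$. The event $E_i$ requires this tensor to be nonzero and all its fibers in direction $j_i$ to be orthogonal to $p_{j_i,r_i}$. Given all other random vectors, this has probability at most $1/|\mathbb F|$. Hence $\Pr[E_1\cap\dots\cap E_K]\le|\mathbb F|^{-K}$. The union bound over $\xi$ and the sequences gives $|\mathbb F|^nB^K|\mathbb F|^{-K}\le1/|\mathbb F|$. □

## 2 The Reduction

A *Toffoli gate* on distinct wires $c,c',c''$ replaces $z_{c''}$ by $z_{c''}+z_cz_{c'}$ modulo 2. By a *circuit* we mean a sequence $G_1,\dots,G_T$ of such gates on $n$ wires. An input $z^0\in\{0,1\}^n$ determines the states $z^\tau=G_\tau(z^{\tau-1})$. The *output* is the value in $z^T$ of the target wire of $G_T$. Circuit evaluation is a linear feasibility problem with small integer data, and is the standard source of the P-hardness of linear programming.

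Composing the truth tables of the gates evaluates a circuit in depth $(n\log T)^{O(1)}$ with work $T2^{O(n)}$. We assume that substantially less work gives no polynomial speed-up.

**Assumption 2.1** *There is no $\gamma>0$ for which a randomized algorithm evaluates all circuits with $n$ wires and $T=n^{\lceil\log n\rceil}$ gates with work $2^{O(n^{1-\gamma})}$ and depth $O(T^{1-\gamma})$.*

The *weak form* of the assumption excludes only depth $n^{O(1)}$. Both forms imply P ≠ NC. They are worst-case analogues, against subexponential work, of the sequentiality assumptions for iterated functions in cryptography [14]. Reversibility is a mild restriction, since time $T$ and space $S$ can be simulated reversibly in time $O(T^{1+\varepsilon})$ and space $O(S\log T)$ [15].

**Theorem 2.2** *Let $0\le\kappa<1/2$ and $0\le\theta<(1-2\kappa)/3$. Under Assumption 2.1, no randomized algorithm with polynomial work and depth $m^\theta(\log L)^{O(1)}$ approximates* (BP) *within a factor $m^\kappa(\log L)^{O(1)}$. For $\theta=0$, the weak form of the assumption suffices.*

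We deduce this from the following unconditional statement.

**Theorem 2.3** *Fix an integer $t\ge1$. Given a circuit with $n$ wires and $T\ge2$ gates, an input $z^0$, and an integer $g\ge2$, a randomized algorithm constructs a positive integer $k$ and an instance of* (BP) *with the following properties.*

1. *If the output is 1, then $\operatorname{opt}(A,b)\le k$.*
2. *If the output is 0, then $\operatorname{opt}(A,b)\ge gk$ with probability at least $4/5$.*
3. *The number of equations is $m=O\big(g^2T^3\cdot(gT)^{1/t}n^2\log(ngT)\big)$. All entries are integers of absolute value at most $m^{2t}$, and $A$ does not depend on $z^0$.*
4. *The work and the length $L$ are at most $(ngT)^{O(n^{1-1/(2t)})}$, and the depth is $(n\log(gT))^{O(1)}$.*

*The implied constants depend only on $t$.*

*Proof.* We first build a system with many rows and then compress the rows by a random projection.

*Parameters.* After adding idle wires, which increases $n$ by at most a constant factor, we have $n=D^{2t}$ with $D\ge4$. Index the wires by $[D]^{2t}$. Let $s=4t(n+1)$, and let $q=Q^2$ be the smallest perfect square with

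$$(q/s)^t\ge8t\,4^tgT.\tag{4}$$

Thus $q=O(n(gT)^{1/t})$. Put $k=2tqT$. Let $\mathbb F$ be the smallest field of characteristic 2 with at least $\max\{B^2,10T\}$ elements, where $B$ is as in Lemma 1.3. Then $\log|\mathbb F|=O(\log(ngT))$. The formula defining a gate extends it to an involution of $\mathbb F^n$.

*Hash functions.* Let $I_\tau=\{1,\dots,t\}$ for odd $\tau$ and $I_\tau=\{t+1,\dots,2t\}$ for even $\tau$. Choose independent uniform vectors $p_{j,r}\in\mathbb F^D$ for $j\in[2t]$ and $r\in[q]$. If $G_\tau$ acts on $c,c',c''$ and $j\in I_\tau$, let $M_{\tau,j,r}\in\mathbb F^{4\times D}$ have as rows the unit vectors with indices $c_j,c'_j,c''_j$, followed by $p_{j,r}$.

For $\tau<T$, define $H^\tau_\pi$ by (2), using $M_{\tau,j,r}$ for $j\in I_\tau$ and $M_{\tau+1,j,r}$ for $j\in I_{\tau+1}$. Define $H^T_\pi$ in the same way, but only when $\operatorname{dom}\pi\subseteq I_T$. Note that $H^\tau_\pi=H^{\tau+1}_\pi$ whenever $\operatorname{dom}\pi\subseteq I_{\tau+1}$.

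If $\operatorname{dom}\pi\subseteq I_\tau$, then $z_c,z_{c'},z_{c''}$ occur at fixed positions of $H^\tau_\pi z$. By linearity, $H^\tau_\pi z$ therefore determines $H^\tau_\pi G_\tau(z)$. Since $G_\tau$ is an involution,

$$H^\tau_\pi z=H^\tau_\pi z'\iff H^\tau_\pi G_\tau(z)=H^\tau_\pi G_\tau(z')\qquad(\operatorname{dom}\pi\subseteq I_\tau).\tag{5}$$

By Lemma 1.3 and a union bound over $\tau$, the following holds with probability at least $9/10$:

$$\text{for each }\tau<T,\text{ every }\xi\in\mathbb F^n\text{ has at most }s\text{ critical pairs with respect to }H^\tau.\tag{6}$$

*Rows.* Call $(\tau,\pi)$ *admissible* if $H^\tau_\pi$ is defined and $\operatorname{dom}\pi$ meets $I_\tau$. Take orthonormal real vectors $e[\tau,\pi,h]$, one for each admissible $(\tau,\pi)$ and each $h$ in the target space of $H^\tau_\pi$. We make one exception: $e[T,\pi,h]:=0$ if $h$ has the entry 1 at the position that records the output wire.

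For $\tau<T$, $\pi\ne\emptyset$ and $z\in\mathbb F^n$, let

$$f_\tau(\pi,z)=\begin{cases}e[\tau,\pi,H^\tau_\pi z]&\text{if }\operatorname{dom}\pi\text{ meets }I_\tau,\\ e[\tau+1,\pi,H^{\tau+1}_\pi G_{\tau+1}(z)]&\text{otherwise.}\end{cases}$$

By (5), this vector depends on $z$ only through $H^\tau_\pi z$. We represent a state $z$ at time $\tau\in[T]$ by

$$v_\tau(z)=-\sum_{\emptyset\ne\operatorname{dom}\pi\subseteq I_\tau}(-Q)^{-|\pi|}\,e[\tau,\pi,H^\tau_\pi z].$$

*Columns.* Let $\tau<T$, $j\in[2t]$ and $r\in[q]$. Let $I$ be the one of $I_\tau,I_{\tau+1}$ that contains $j$. Define

$$a(\tau,j,r,z)=\sum_{\substack{\pi\ni(j,r)\\ \min(I\cap\operatorname{dom}\pi)=j}}(-Q)^{-|\pi|}f_\tau(\pi,z).\tag{7}$$

This depends on $z$ only through $H^\tau_{\{(j,r)\}}z$. The image of a $4\times D$ matrix is spanned by four of its columns. Hence every vector (7) already arises from some $z$ supported on four of the $D$ slices in direction $j$. Let $A_0$ have one column (7) for each $\tau,j,r$ and each such $z$. Their number $N_0$ satisfies

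$$N_0\le2tqT\,D^4|\mathbb F|^{4n/D}.\tag{8}$$

*Output 1.* Summing (7) over all $j\in I$ and $r\in[q]$ counts each pattern whose domain meets $I$ exactly once. When we subtract the sums for the two halves, the patterns that meet both cancel. This leaves

$$v_\tau(z)-v_{\tau+1}(G_{\tau+1}(z))=\sum_{j\in I_{\tau+1}}\sum_{r\in[q]}a(\tau,j,r,z)-\sum_{j\in I_\tau}\sum_{r\in[q]}a(\tau,j,r,z).$$

If the output is 1, then $v_T(z^T)=0$. Putting $z=z^\tau$ and summing over $\tau<T$ yields

$$A_0x=v_1(z^1)\quad\text{for some }x\in\{0,\pm1\}^{N_0}\text{ with }\|x\|_1\le k.\tag{9}$$

*Output 0.* Suppose that the output is 0 and that (6) holds. Put

$$y=\sum_{(\tau,\pi)\text{ admissible}}Q^{-|\pi|}\,e[\tau,\pi,H^\tau_\pi z^\tau].$$

None of the vectors in this sum has been set to zero. By (5), in both cases of the definition of $f_\tau$,

$$\langle y,f_\tau(\pi,z)\rangle=Q^{-|\pi|}\,\mathbf 1[H^\tau_\pi(z-z^\tau)=0].\tag{10}$$

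Moreover,

$$\langle y,v_1(z^1)\rangle=-\sum_{i=1}^t\binom tiq^i(-q)^{-i}=1.\tag{11}$$

We now show that $y$ is almost orthogonal to every column (7). Put $\xi=z-z^\tau$ and $I'=[2t]\setminus I$. Split each pattern in (7) as $\pi=\rho\cup\sigma$ with $\operatorname{dom}\rho\subseteq I$ and $\operatorname{dom}\sigma\subseteq I'$. The part $\sigma$ is unrestricted and may be empty. By (10),

$$\langle y,a(\tau,j,r,z)\rangle=\sum_\rho(-q)^{-|\rho|}\Delta_\rho,\qquad\Delta_\rho=\sum_\sigma(-q)^{-|\sigma|}\,\mathbf 1[H^\tau_{\rho\cup\sigma}\xi=0].$$

Each $\sigma$ has $q^{t-|\sigma|}$ extensions to a total map $\omega:I'\to[q]$, so

$$\Delta_\rho=q^{-t}\sum_{\omega:I'\to[q]}\ \sum_{\sigma\subseteq\omega}(-1)^{|\sigma|}\,\mathbf 1[H^\tau_{\rho\cup\sigma}\xi=0].$$

If $\omega$ contains a pair that is not critical for $\xi$, then inserting this pair into $\sigma$, or removing it, preserves the indicator and flips the sign. The inner sum then vanishes. By (6), at most $s^t$ maps $\omega$ remain, and so $|\Delta_\rho|\le2^t(s/q)^t$. Every $\rho$ contains $(j,r)$, whence $\sum_\rho q^{-|\rho|}\le2^t/q$. Together with (4), this gives

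$$|\langle y,a(\tau,j,r,z)\rangle|\le\frac{4^t}{q}\Big(\frac sq\Big)^t\le\frac1{4gk}.\tag{12}$$

We also need some norms. Vectors belonging to distinct patterns are orthogonal. Over all patterns, $\sum_\pi q^{-|\pi|}=4^t$ and $\sum_\pi Q^{-|\pi|}=(1+Q)^{2t}$. Therefore

$$\|y\|_2^2\le4^tT,\qquad\|y\|_1\le T(2Q)^{2t},\qquad\|a(\tau,j,r,z)\|_2^2\le4^t/q,\qquad\|v_1(z^1)\|_2^2\le4^t.\tag{13}$$

*Compression.* Set

$$\eta=\big(8t\,4^tgT^{3/2}Q\big)^{-1},\qquad m=12\,\eta^{-2}\lceil\log(80N_0)\rceil.$$

Draw $\Pi$ as in Lemma 1.1, independently of the $p_{j,r}$. The instance is

$$A=\big(\mathrm{Id}_m,\ Q^{2t}\Pi A_0\big),\qquad b=Q^{2t}\,\Pi v_1(z^1).$$

It has rank $m$, and property 1 follows from (9).

For property 2, let $\hat y=\Pi y/(mQ^{2t})$. With probability at least $9/10$, the deviation in Lemma 1.1 occurs neither for $v=v_1(z^1)$ nor for any column $v$ of $A_0$. Then (11) and (13) give $\hat y^\top b\ge1-\eta4^t\sqrt T\ge1/2$. By (12) and (13), the inner product of $\hat y$ with a column of $Q^{2t}\Pi A_0$ has absolute value at most

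$$\frac1{4gk}+\eta\,4^t\sqrt{T/q}=\frac1{2gk}.$$

For the identity columns, $\|\hat y\|_\infty\le\|y\|_1/(mQ^{2t})\le4^tT/m\le1/(2gk)$. Thus every solution of $Ax=b$ satisfies

$$\tfrac12\le\hat y^\top Ax\le\frac{\|x\|_1}{2gk}.$$

The two failure probabilities sum to at most $1/5$, which proves property 2.

We have $m=O(g^2T^3q\log N_0)$, and (8) gives $\log N_0=O(n^{1-1/(2t)}\log(ngT))$. The entries of $A$ and $b$ are integers bounded by $Q^{2t}(1+Q)^{2t}\le(2q)^{2t}\le m^{2t}$. The input enters only through $b$. This proves property 3.

Finally, $A_0$ has at most $T(q+1)^{2t}|\mathbb F|^{4n/D}$ rows, since $D\ge4$. The field can be constructed by parallel exhaustive search. Each entry of $\Pi A_0$ or $b$ is a sum of at most $(q+1)^{2t}$ terms. Each term requires at most one gate evaluation, one matrix–vector product over $\mathbb F$, and one look-up in $\Pi$. All terms can be computed in parallel, which proves property 4. □

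*Proof of Theorem 2.2.* Suppose such an algorithm exists. By taking medians, we may assume that it errs with probability at most $1/10$. Choose a rational $\beta$ slightly larger than $3\kappa/(1-2\kappa)$, so that $\kappa(3+2\beta)<\beta$ and $\theta(3+2\beta)<1$. Then choose $t$ so large that $\mu=3+2\beta+(1+\beta)/t$ satisfies $\kappa\mu<\beta$ and $\theta\mu<1$.

Apply Theorem 2.3 with $T=n^{\lceil\log n\rceil}$ and $g=\lceil T^\beta\rceil$. Both $n$ and $\log L$ are $T^{o(1)}$, and $m\le T^{\mu+o(1)}$. The approximation factor is at most $T^{\kappa\mu+o(1)}$, which is less than $g$ for large $n$. Comparing the approximate value with $gk$ therefore determines the output with probability at least $7/10$. The total work is $2^{O(n^{1-1/(2t)}\log^2n)}$. The depth is at most $T^{\theta\mu+o(1)}$, and is $n^{O(1)}$ if $\theta=0$. This contradicts the respective form of Assumption 2.1. □

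The matching upper bound is unconditional. Its proof follows the approach of [5, 6].

**Proposition 2.4** *For every integer $\alpha\ge1$, a $9\alpha$-approximation of* (BP) *can be computed deterministically with polynomial work and depth $\big(1+(m/\alpha^2)^{1/3}\big)(\log L)^{O(1)}$.*

*Proof.* We may assume $b\ne0$ and $\alpha\le m$. Take $u,m'$ from Lemma 1.2, and put $W=\lceil(m'\alpha)^{1/3}\rceil\ge2$ and $R=\lceil W\lceil\log4N\rceil/\alpha\rceil$. For positive weights $w$, define

$$\Phi_w(y)=\sum_iw_i(a_i^\top y)^2,\qquad E(w)=\min\{\Phi_w(y):b^\top y=1\}.$$

By (1), $E(w)\le(\lambda^*)^2\|w\|_1$.

Fix a guess $\lambda>0$ and start with $w_i=u_i+1/N$, so that $\|w\|_1=2$. In each round, compute the minimizer $y$ for $E(w)$ by one linear solve, and update $w$ as follows.

- If $|a_i^\top y|>W\lambda$ for some $i$, add $\delta=W^2/(2m')$ to one such $w_i$ (a *wide* round).
- Otherwise, double every $w_i$ with $|a_i^\top y|\ge2\lambda$ (a *narrow* round).

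Stop once $\|w\|_1\ge4$ or $R$ narrow rounds have been completed. There are at most $4m'/W^2+1$ wide rounds, so the number of rounds is within the claimed bound. The weights keep polynomial encoding length.

We claim that each update $w\to w'$ satisfies $E(w')-E(w)\ge\lambda^2\|w'-w\|_1$. If $b^\top h=0$, then optimality of $y$ gives

$$\Phi_{w'}(y+h)-E(w)=\Phi_w(h)+\sum_i(w'_i-w_i)(a_i^\top y+a_i^\top h)^2.$$

In a narrow round, each doubled index contributes at least $w_i(a_i^\top y)^2/2\ge\lambda^2w_i$ to the right-hand side. In a wide round, $\Phi_w(h)\ge(a_i^\top h)^2/m'$. Minimizing over the value of $a_i^\top h$ bounds the right-hand side below by $\delta(a_i^\top y)^2/(1+\delta m')\ge\lambda^2\delta$. The claim follows.

There are two possible outcomes.

(i) If the final weights have $\|w\|_1\ge4$, then $E(w)\ge\lambda^2(\|w\|_1-2)\ge\lambda^2\|w\|_1/2$. Hence $\lambda^*\ge\lambda/\sqrt2$.

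(ii) Otherwise, each weight was doubled fewer than $\log4N$ times. The average $\bar y$ of the minimizers from the $R$ narrow rounds then satisfies $\|A^\top\bar y\|_\infty\le(2+W\log(4N)/R)\lambda\le3\alpha\lambda$. Hence $\lambda^*\le3\alpha\lambda$.

As an LP optimum, $\lambda^*$ has polynomial encoding length. We can thus run the procedure in parallel for polynomially many consecutive powers of two, such that the smallest must give (i) and the largest must give (ii). Choose a guess $\lambda$ with outcome (i) for which $2\lambda$ has outcome (ii). Then $\lambda/\sqrt2\le\lambda^*\le6\alpha\lambda$, and $3/(2\lambda)$ is a $9\alpha$-approximation. □

Taking $\alpha=\lfloor\sqrt m\rfloor$ and using the P-completeness of LP feasibility [2] bounds how stable the equivalence in [1] can be made.

**Corollary 2.5** *Unless* P = NC*, no NC algorithm maps systems of linear inequalities to triples $(A,b,k)$ with $k>0$ such that $\operatorname{opt}(A,b)\le k$ for feasible systems and $\operatorname{opt}(A,b)>9\sqrt m\,k$ for infeasible ones.*

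**Remark 2.6** Eliminating one variable turns (1) into $\ell_\infty$-regression with $m-1$ unknowns. Under Assumption 2.1, the exponent $1/3$ in the iteration bound of [6, Theorem 2] is therefore optimal among all methods whose iterations take polynomial work and polylogarithmic depth. This holds even when only a constant factor is required.

## 3 Concluding Remarks

Theorem 2.3 gives a stable reduction for the linear programs that encode circuits: the entries have $O(\log m)$ bits, and any approximation factor below $g$ decides the instance. The price is the number of columns. It is superpolynomial in $m$ for the instances used in Theorem 2.2, although far smaller than the number $2^n$ of states. We have thus determined the conditional trade-off in terms of the number of equations. We have not obtained a polynomial-size gap reduction from general linear programming.

Two questions remain. The first is whether the same exponents hold with $N$ in place of $m$. The second is whether the threshold $\sqrt m$ for polylogarithmic depth follows from P ≠ NC alone. Our construction does not show this, because the saving $n^{1/(2t)}$ in the exponent of its size shrinks as the gap approaches $\sqrt m$.
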